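# THE ORACLE COMPLEXITY OF MIXED SYMMETRIC DUALITY UNDER F-CONVEXITY

Claude

*Autonomous unpublished manuscript*

Mixed symmetric dual programs with support functions are considered on compact convex sets, for kernels with Lipschitz gradients. The kernels are generalized convex-concave with respect to given sublinear functionals. These satisfy the side condition of weak duality and, in the Mond-Weir block, are upper semicontinuous. A normalized pair in $N$ variables is solved to accuracy $\varepsilon$ with $O(N^2\log(1/\varepsilon))$ evaluations of the kernels and their gradients. For $N\ge200$ and $\varepsilon$ below a fixed negative power of $N$, this order is optimal in the worst case over the functionals, even for randomized algorithms with an arbitrary local oracle. Only oracle calls are counted.

**Key Words :** Symmetric Duality; $F$-Convexity; Invexity; Support Function; Oracle Complexity

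## 1. INTRODUCTION

The theory of symmetric dual programs goes back to Dorn [8] and to Dantzig, Eisenberg and Cottle [7]. Its development has largely consisted in weakening the convexity required of the kernel. Mond and Weir [16] admitted pseudoconvex-pseudoconcave kernels, Mond and Schechter [15] added support functions, and Chandra, Husain and Abha [3] combined the Wolfe and Mond-Weir models. Yang, Teo and Yang [21] brought these together under the $F$-convexity of Hanson and Mond [11]. Such theorems allow a solution to be recognized. They leave open how hard it is to find one.

A convex function of $n$ variables can be minimized with $O(n\log(1/\varepsilon))$ first-order oracle calls [17]. First-order methods for invex programs are studied in [1]. Using centerpoints obtained from Brouwer's theorem, Rusciano [19] proved a bound quadratic in the dimension for geodesically convex minimization. Haslebacher *et al.* [12], following Chen, Li and Yannakakis [4], did the same for $\ell_p$-contractions and asked whether the extra factor of the dimension can be removed. Lower bounds in hyperbolic space are given in [5, 6].

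In this paper we determine the oracle complexity of the mixed pair of [21] on compact convex sets, under hypotheses (H1)-(H3) of Section 3. We first show that the side condition on $F$, introduced to obtain weak duality, is also the boundary condition needed for a centerpoint theorem. This leads to an algorithm that solves both programs with $O(N^2\log(1/\varepsilon))$ calls.

Our main result is the matching lower bound. For $n\ge49$ and $\varepsilon$ below a fixed negative power of $n$, we construct an $F$ satisfying the side condition for which minimizing $F$-convex $C^2$ functions takes $\Omega(n^2\log(1/\varepsilon))$ calls. The algorithm may know $F$, may be randomized, and may use any local oracle. At high accuracy, therefore, replacing convexity by $F$-convexity costs one more factor of the dimension in the worst case, and no more than that.

Several ingredients are borrowed. Lemma 1 is a variant of the characterizations of invexity in [13, 14], and Lemma 2 adapts the fixed point argument of [19, 12]. The convex building block of Section 4 combines nested bisection [17], string guessing [2] and local smoothing [10]. Hidden valleys appear in lower bounds such as [20]. The new step is to make many hard convex problems share the same variables, in such a way that no convex combination of the resulting functions has a spurious critical point.

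## 2. PRELIMINARIES

Norms are Euclidean unless indicated. The support function of a set $C$ is $s(x|C):=\sup\{x^Tw:w\in C\}$. For a convex set $X\subset\mathbb R^n$ and $u\in X$, put
$$\Delta_X(u;a):=\sup_{x\in X}a^T(u-x)=a^Tu+s(-a|X)\ \ge 0 .$$

*Definition 1* — Let $F:X\times X\times\mathbb R^n\to\mathbb R$ be sublinear in its third argument. We call $F$ *admissible* if
$$F(x,u;a)+\Delta_X(u;a)\ge0\qquad\text{for all }x,u\in X,\ a\in\mathbb R^n. \tag{1}$$
We call $F$ *regular* if $F(x,\cdot\,;a)$ is upper semicontinuous for all $x$ and $a$.

For $X=\mathbb R^n_+$, (1) says that $F(x,u;a)+u^Ta\ge0$ whenever $a\ge0$. This is side condition (ii) of [21, Theorem 1], required of every nonnegative vector.

*Definition 2* — A differentiable function $\varphi$ is *$F$-convex* on $X$ if
$$\varphi(x)-\varphi(u)\ge F(x,u;\nabla\varphi(u))\qquad\text{for all }x,u\in X.$$
It is *$F$-pseudoconvex* if $F(x,u;\nabla\varphi(u))\ge0$ implies $\varphi(x)\ge\varphi(u)$. It is *$F$-concave* or *$F$-pseudoconcave* if $-\varphi$ has the corresponding property.

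*Definition 3* — The *first-order oracle* returns the value and gradient of a function at a chosen point. An oracle is *local* if it gives the same answer for any two functions that agree near the chosen point.

From now on, feasible sets and the sets defining support functions are nonempty, compact and convex.

**Lemma 1** — For a nonempty convex family $\mathcal F$ of $C^1$ functions on $X$, the following are equivalent.

(a) Every $\varphi\in\mathcal F$ satisfies Wolfe's weak duality inequality
$$\varphi(u)-\Delta_X(u;\nabla\varphi(u))\le\min_X\varphi\qquad(u\in X). \tag{2}$$
(b) All members of $\mathcal F$ are $F$-convex for one admissible $F$.

(c) All members of $\mathcal F$ are $F$-convex for one admissible and regular $F$.

PROOF : Clearly (c) implies (b), and (b) implies (a). Assume (a) and put
$$\Gamma(x,u):=\{p\in X:\nabla\varphi(u)^T(p-u)\le\varphi(x)-\varphi(u)\text{ for all }\varphi\in\mathcal F\}.$$
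By (2), each convex combination of finitely many of these inequalities has a solution in $X$. By the bilinear minimax theorem, any finitely many have a common solution. Compactness gives $\Gamma(x,u)\neq\emptyset$. Since $\Gamma(x,\cdot)$ has a closed graph, $F(x,u;a):=\max\{a^T(p-u):p\in\Gamma(x,u)\}$ satisfies (c). □

The $F$-convex $C^1$ functions form a convex family. When dealing with them, we may therefore replace an admissible $F$ by a regular one that depends only on $F$.

**Lemma 2** — Let $F$ be admissible and regular, and let $\mu$ be a probability measure on $\{x_1,\dots,x_r\}\subset X$. Then there is $u\in X$, called a *center* of $\mu$, such that
$$\mu\{x:F(x,u;a)\ge0\}\ge\frac1{n+1}\qquad\text{for every }a\in\mathbb R^n .$$

PROOF : Put $\Gamma_i(u):=\{p\in X:a^T(p-u)\le F(x_i,u;a)\text{ for all }a\}$. The function $F(x_i,u;\cdot)$ is the support function of a compact convex set $E$, and $\Gamma_i(u)=X\cap(u+E)$. If this set were empty, strict separation would contradict (1). Thus $\Gamma_i$ has nonempty convex values. Its graph is closed by regularity.

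For $p=(p_1,\dots,p_r)\in X^r$, let $Z(p)$ be the set of $u\in X$ such that
$$a^Tu\le\max_I\min_{i\in I}a^Tp_i\qquad\text{for all }a,$$
where $I$ runs over the index sets of mass at least $1/(n+1)$. The map $Z$ has convex values and a closed graph. The centerpoint theorem [18] gives a point of the convex hull of the $p_i$ such that every closed halfspace containing it has mass at least $1/(n+1)$. Hence $Z(p)\ne\emptyset$.

Kakutani's theorem on $X^{r+1}$ now gives $u\in Z(p)$ with $p_i\in\Gamma_i(u)$ for all $i$. This $u$ is a center. □

## 3. MIXED TYPE SYMMETRIC DUALITY AND AN UPPER BOUND

Let $f$ and $g$ be $C^1$ near $X_1\times Y_1$ and $X_2\times Y_2$, respectively. Let $C_i$ lie in the space of $X_i$, and $D_i$ in the space of $Y_i$. Let $N$ be the total number of variables of $f$ and $g$. We study the following pair.

*Primal Problem (MP)* — Minimize
$$f(x^1,y^1)+g(x^2,y^2)+\sum_{i=1}^2\big[s(x^i|C_i)-(y^i)^Tz^i\big]+\Delta_{Y_1}\big(y^1;z^1-\nabla_2f(x^1,y^1)\big)$$
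subject to $x^i\in X_i$, $y^i\in Y_i$, $z^i\in D_i$ and
$$\Delta_{Y_2}\big(y^2;z^2-\nabla_2g(x^2,y^2)\big)\le0. \tag{3}$$

*Dual Problem (MD)* — Maximize
$$f(u^1,v^1)+g(u^2,v^2)-\sum_{i=1}^2\big[s(v^i|D_i)-(u^i)^Tw^i\big]-\Delta_{X_1}\big(u^1;\nabla_1f(u^1,v^1)+w^1\big)$$
subject to $u^i\in X_i$, $v^i\in Y_i$, $w^i\in C_i$ and
$$\Delta_{X_2}\big(u^2;\nabla_1g(u^2,v^2)+w^2\big)\le0. \tag{4}$$

With orthants in place of $X_i$ and $Y_i$, these formulas give the pair of [21] with $y,u\ge0$ added. Constraint (8) of that paper is read as in its Section 4.

The hypotheses below are required for all $x^i\in X_i$, $y^i\in Y_i$, $w^i\in C_i$ and $z^i\in D_i$. We include the linear terms in both blocks, as [21] does in the second.

(H1) $f(\cdot,y^1)+(\cdot)^Tw^1$ is $F_1$-convex and $f(x^1,\cdot)-(\cdot)^Tz^1$ is $F_2$-concave, where $F_1,F_2$ are admissible on $X_1,Y_1$.

(H2) $g(\cdot,y^2)+(\cdot)^Tw^2$ is $G_1$-pseudoconvex and $g(x^2,\cdot)-(\cdot)^Tz^2$ is $G_2$-pseudoconcave, where $G_1,G_2$ are admissible and regular on $X_2,Y_2$.

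(H3) All eight sets lie in unit balls centered at the origin. On $X_i\times Y_i$, the kernels and their gradients are bounded by 1, and the gradients are 1-Lipschitz.

For kernels with Lipschitz gradients, (H3) is a matter of scaling. The following duality theorem is of a standard kind, and its proof sets up the algorithm.

**Theorem 1** — (Duality) Under (H1) and (H2), problems (MP) and (MD) have optimal solutions and a common optimal value.

PROOF : Both programs split into two independent blocks. Fix one, with kernel $h\in\{f,g\}$, sets $X,C\subset\mathbb R^n$ and $Y,D\subset\mathbb R^m$, and functionals $F,F'$. Put
$$K(x,y):=h(x,y)+s(x|C)-s(y|D).$$
With gradients taken at $(u,v)$, define
$$r_1:=\max_{x\in X}\big[\nabla_1h^T(u-x)+s(u|C)-s(x|C)\big]=\min_{w\in C}\big[\Delta_X(u;\nabla_1h+w)+s(u|C)-u^Tw\big], \tag{5}$$
$$r_2:=\max_{y\in Y}\big[\nabla_2h^T(y-v)+s(v|D)-s(y|D)\big]=\min_{z\in D}\big[\Delta_Y(v;z-\nabla_2h)+s(v|D)-v^Tz\big]. \tag{6}$$
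The equalities follow from the minimax theorem. Take minimizers $w,z$. Then the two $\Delta$ terms are at most $r_1$ and $r_2$. The block's primal objective $\mathrm p$ at $(u,v,z)$ and its dual objective $\mathrm d$ at $(u,v,w)$ satisfy
$$K(u,v)-r_1\le \mathrm d\le K(u,v)\le \mathrm p\le K(u,v)+r_2. \tag{7}$$

By (1) and the hypotheses, the primal objective at a feasible $(x,y,z)$ is at least $\max_YK(x,\cdot)$. Likewise, the dual objective at a feasible $(u,v,w)$ is at most $\min_XK(\cdot,v)$. This gives weak duality.

Apply Kakutani's theorem to the map sending $(u,v)$ to the sets of maximizers in (5) and (6). It gives a point $(x^*,y^*)$ with $r_1=r_2=0$. By (7) and the preceding paragraph, this is a saddle point of $K$, and both block programs attain the value $\kappa:=K(x^*,y^*)$. □

An *$\varepsilon$-solution* consists of a primal point and a dual point whose objective values are within $\varepsilon$ of the common optimal value. Constraints (3) and (4) must hold with right side $\varepsilon$, and all other constraints must hold exactly. An algorithm knows the sets and the functionals, and learns about $f$ and $g$ only through the oracle.

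**Theorem 2** — (Upper bound) Under (H1)-(H3), for $0<\varepsilon\le1/2$, a deterministic algorithm finds an $\varepsilon$-solution with $O(N^2\log(1/\varepsilon))$ first-order oracle calls. The implied constant is absolute.

PROOF : Treat each block separately, in the notation above. By Lemma 1 we may assume that $F,F'$ are regular. Put $\eta=\varepsilon/4$ and $\delta=\eta^2/80$. By (7), it suffices to find $(u,v)$ with
$$r_1\le\eta,\qquad r_2\le\eta,\qquad|K(u,v)-\kappa|\le\eta. \tag{8}$$

After a call at $(u,v)$, choose $w\in C$ and $z\in D$ with $u^Tw=s(u|C)$ and $v^Tz=s(v|D)$. Put
$$A(u,v):=\{x:F(x,u;\nabla_1h+w)\ge0\},\qquad B(u,v):=\{y:F'(y,v;z-\nabla_2h)\ge0\}.$$
The hypotheses give
$$K(x,v)\ge K(u,v)\ \text{ on }A(u,v),\qquad K(u,y)\le K(u,v)\ \text{ on }B(u,v). \tag{9}$$
Take $\delta$-nets $X_\delta\subset X$ and $Y_\delta\subset Y$ of sizes at most $(3/\delta)^n$ and $(3/\delta)^m$. Since $K$ is 2-Lipschitz in each variable, the nets contain points $x^\circ,y^\circ$ with
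$$K(x^\circ,\cdot)\le\kappa+2\delta,\qquad K(\cdot,y^\circ)\ge\kappa-2\delta. \tag{10}$$

*Step 1: the value.* Start with the set $S=X_\delta\times Y_\delta\times(\delta\mathbb Z\cap[-4,4])$ of triples $(x,y,\alpha)$. While $S\ne\emptyset$, let $\alpha_0$ be a median of the third coordinate. Let $u$ be a center of the $x$-marginal of the uniform measure on $S\cap\{\alpha\le\alpha_0\}$. Let $v$ be a center of the $y$-marginal of the uniform measure on $S\cap\{\alpha\ge\alpha_0\}$. Call the oracle at $(u,v)$, and delete each triple for which
$$\big[\alpha\le K(u,v)\text{ and }x\in A(u,v)\big]\quad\text{or}\quad\big[\alpha\ge K(u,v)\text{ and }y\in B(u,v)\big].$$
Whichever side of $\alpha_0$ contains $K(u,v)$, at least the fraction $1/(2(N+1))$ of $S$ is deleted. So $S$ is empty after $O(N^2\log(1/\varepsilon))$ calls.

Call a grid value $\alpha$ *low* if every $x\in X_\delta$ belonged to $A(u,v)$ at some call with $K(u,v)\ge\alpha$. If $\alpha$ is low, (9) and (10) give $\alpha\le\kappa+2\delta$. Otherwise some triple $(x,y^\circ,\alpha)$ was deleted by the second rule, so $\alpha\ge\kappa-2\delta$. The largest low value $\hat\kappa$ therefore satisfies $|\hat\kappa-\kappa|\le3\delta$.

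*Step 2: the solutions.* Start with $X'=X_\delta$ and $Y'=Y_\delta$. Let $u,v$ be centers of the uniform measures on $X',Y'$, and call the oracle at $(u,v)$. With maximizers $\hat x,\hat y$ in (5) and (6), take the conditional gradient steps [9]
$$u'=u+\tfrac\eta4(\hat x-u),\qquad v'=v+\tfrac\eta4(\hat y-v).$$
Call the oracle at $(u',v)$ and $(u,v')$. By (H3) and the convexity of support functions,
$$K(u,v)-K(u',v)\ge\tfrac\eta4r_1-\tfrac{\eta^2}8,\qquad K(u,v')-K(u,v)\ge\tfrac\eta4r_2-\tfrac{\eta^2}8. \tag{11}$$

If $K(u,\tilde v)>\hat\kappa+5\delta$ for some $\tilde v\in\{v,v'\}$, remove $A(u,\tilde v)$ from $X'$ and repeat. Otherwise, if $K(\tilde u,v)<\hat\kappa-5\delta$ for some $\tilde u\in\{u,u'\}$, remove $B(\tilde u,v)$ from $Y'$ and repeat.

Each removal takes at least the fraction $1/(N+1)$ of the set concerned. By (9) and (10), $x^\circ$ and $y^\circ$ are never removed. Hence within $O(N^2\log(1/\varepsilon))$ rounds neither case occurs. At that point $|K(u,v)-\kappa|\le8\delta$, and both left sides in (11) are at most $10\delta=\eta^2/8$. This gives (8). □

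## 4. THE MATCHING LOWER BOUND

**Theorem 3** — (Lower bound) There are absolute constants $c_0,c_1>0$ with the following property. Let $n\ge49$, $0<\varepsilon\le n^{-c_0}$ and $X=[0,n^{-1/2}]^n$. Then there are an admissible regular $F$ on $X$ and a finite family of $F$-convex $C^2$ functions, obeying the bounds in (H3), for which the following holds. If a randomized algorithm makes at most $T$ calls to a local oracle and finds an $\varepsilon$-minimizer on $X$ of each member with probability at least $1/2$, then
$$T\ge c_1n^2\log(1/\varepsilon).$$

We construct a convex problem in $2k$ variables that costs about $kd$ calls, although its solution is described by $O(d)$ bits. That solution can be stored in a single coordinate. A clock variable then lets $k$ independent copies use the same $2k$ variables in turn. The total cost is about $k^2d$ calls in dimension $3k+1$.

The notation of this section is independent of Section 3. Fix $k=\lfloor(n-1)/3\rfloor\ge16$ and an integer $d\ge32\log_2k$. We write $O^*(\xi)$ for a quantity of size at most $2^{Cd}\xi$, where $C$ is absolute. These constants do not depend on the parameter $\tau$ introduced below, until $\tau$ is fixed. Put
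$$Q=2^d,\qquad\gamma=\frac{9^{-d}}{40k},\qquad\delta=\frac{\gamma}{(d+2)Q}.$$

*The convex problem.* For a word $\sigma\in\{\pm1\}^e$ and real $a,b$, put
$$c(\sigma)=2\sum_{j=1}^e\sigma_j3^{-j},\qquad h_\sigma(a,b)=3^{-e}\big(|b-c(\sigma)a|-3^{-e}a\big).$$
The intervals $[c(\sigma)-3^{-e},c(\sigma)+3^{-e}]$ are nested as $\sigma$ is extended.

Let $e<d$ and $\beta=|b-c(\sigma)a|$. Denote the two one-letter extensions of $\sigma$ by $\sigma\pm$. Then
$$\max(h_{\sigma+},h_{\sigma-})=3^{-e-1}\big(\beta+3^{-e-1}(2|a|-a)\big)\ge3^{-e-2}\big(\beta+3^{-e}|a|\big).$$
By nesting, it follows that for every extension $\sigma'$ of $\sigma$ of length at least $e+2$,
$$\max(h_{\sigma+},h_{\sigma-})\ge h_{\sigma'}\qquad\text{and}\qquad\max(h_{\sigma+},h_{\sigma-})\ge9^{-d}|a|. \tag{12}$$

An *instance* $\omega$ consists of:

- an index $i^*\in\{1,\dots,k\}$;
- $k$ *strings*, the $i$th consisting of $d$ *symbols* $(\sigma_{ie},o_{ie})\in\{\pm1\}\times\{1,\dots,Q\}$;
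- a *tail* in $\{\pm1\}^d$.

Let $\sigma^*$ be the word $\sigma_{i^*1}\cdots\sigma_{i^*d}$ followed by the tail. The *key* of $\omega$ is $(i^*,\sigma^*)$. To each key attach a distinct label $\nu\in\{3,6,\dots,\bar\nu\}$, where $\bar\nu=3k4^d$, and the point
$$p=(\mathbf e_{i^*},\,c(\sigma^*)\mathbf e_{i^*})\in\mathbb R^{2k},$$
where $\mathbf e_i$ is the $i$th unit vector. We have $\|p\|\le\sqrt2$, and the points of distinct keys are at least $2\cdot9^{-d}>2\gamma$ apart.

For $w=(a,b)\in\mathbb R^k\times\mathbb R^k$, define the *pieces*
$$\begin{aligned}
\psi_0(w)&=\max\Big\{\tfrac1k\Big(1-\sum_ia_i\Big),\ \|w\|-2\Big\},\\
\psi_{ie}(w)&=h_{\sigma_{i1}\cdots\sigma_{ie}}(a_i,b_i)-(eQ+o_{ie})\delta&&(1\le i\le k,\ 1\le e\le d),\\
\psi_{i,d+1}(w)&=9^{-d}|a_i|-(d+2)Q\delta&&(i\ne i^*),\\
\psi_*(w)&=\gamma+\gamma\,\varrho(\|w-p\|).
\end{aligned}$$
Here $\varrho(\xi)=\xi^2$ for $\xi\le1$ and $\varrho(\xi)=2\xi-1$ for $\xi\ge1$. Each piece is convex and 1-Lipschitz. Let $\Psi_\omega$ be their maximum.

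Fix an even smooth probability density $J$ on $\mathbb R^{2k}$, supported in the ball of radius $\delta/3$, with $\int\|\nabla J\|=O^*(1)$. A product of rescaled one-dimensional bumps will do. Put
$$\varphi_\omega=\Psi_\omega*J-\gamma-\gamma\int\|v\|^2J(v)\,dv .$$

**Lemma 3** — The function $\varphi_\omega$ is smooth, convex and 1-Lipschitz, and its Hessian is $O^*(1)$. Moreover,
$$\varphi_\omega(w)=\gamma\|w-p\|^2\ \text{ if }\|w-p\|\le\gamma/2,\qquad\varphi_\omega(w)\ge\gamma^3/4\ \text{ otherwise}, \tag{13}$$
$$\|w\|-3\le\varphi_\omega(w)\le\|w\|+2. \tag{14}$$

PROOF : The first assertions are properties of convolution. Every piece except $\psi_*$ is nonpositive at $p$. Hence $\Psi_\omega=\psi_*$ within distance $\gamma$ of $p$, which gives the equality in (13). The inequality in (13) follows by convexity. Finally, $\Psi_\omega*J\ge\Psi_\omega\ge\|w\|-2$ by Jensen's inequality, and $\varphi_\omega(w)\le\|w-p\|$. These give (14). □

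*One stage.* Fix smooth nondecreasing functions $\vartheta$ and $\chi$ such that

- $\vartheta=0$ on $(-\infty,0]$ and $\vartheta=1$ on $[1,\infty)$;
- $\chi(q)=q$ for $q\le1/2$ and $\chi(q)=1$ for $q\ge1$.

With $\theta_+=\max(\theta,0)$ and $S=16/\gamma^2$, put
$$A(\theta)=\theta_+^4\big(1-\vartheta(\theta-2)\big),\qquad B(\theta)=M_0(\theta-1)_+^4,\qquad r(\theta)=S\big(1-\vartheta(\theta-3)\big)^4 .$$
Choose the absolute constant $M_0\ge1$ so that
$$B'\ge14|A'|+1\quad\text{and}\quad B''\ge14|A''|\qquad\text{on }[2,3]. \tag{15}$$
For a key with point $p$ and label $\nu$, and for $z\in\mathbb R$, put
$$\zeta(\theta)=\nu\,\vartheta(\theta-2),\qquad q(\theta,z,w)=(z-\zeta(\theta))^2+r(\theta)\|w-p\|^2 .$$
Write $q_\omega$ for the function $q$ of the key of $\omega$, and define
$$U_\omega(\theta,z,w)=A(\theta)\varphi_\omega(w)+B(\theta)\chi\big(q_\omega(\theta,z,w)\big). \tag{16}$$
As $\theta$ increases, the convex problem appears, a narrow valley opens at its solution, the valley carries $z$ to the label, and $w$ is released.

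At any point, **at most one key has $q\le1$**. For $\theta\le3$ this inequality forces $\|w-p\|\le\gamma/4$, and for $\theta\ge3$ it forces $|z-\nu|\le1$.

Put $H=4k$, $\tau=2^{-C_1d}$ and $\lambda=\tau^4$, where $C_1$ is a sufficiently large absolute constant.

**Lemma 4** — Let $U$ be a convex combination of the $U_\omega$. Write $y=(z,w)$ and $P=U+\lambda\|y\|^2$. Consider a point with $\theta\le H+1$ and $\|\nabla_yP\|\le\lambda^2$. Let $\mathcal H(\dot\theta,\dot y)$ be the Hessian quadratic form of $P$ there. Then:

(a) $\partial_\theta P\ge-O^*(\tau^2)$.

(b) If $\partial_\theta P\le3H\tau$, then $\mathcal H(0,\dot y)>0$ for $\dot y\ne0$, and $\mathcal H(1,\dot y)\ge-O^*(\tau^2)$ for all $\dot y$.

PROOF : Write $U=A\Phi+BV$, where $\Phi$ and $V$ are the corresponding averages of $\varphi_\omega$ and $\chi(q_\omega)$. Near the point,
$$V=1-\pi+\pi\chi(q)$$
for a single key, whose total weight is $\pi$. If no key has $q\le1$, any key may be used.

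If $|z|>\bar\nu+1$, then $\partial_zP=2\lambda z$. If $\|w\|\ge5$, then $w^T\nabla\varphi_\omega(w)\ge\varphi_\omega(w)-\varphi_\omega(0)\ge0$ and $w^T(w-p)\ge0$, so $w^T\nabla_wP\ge2\lambda\|w\|^2$. The hypothesis excludes both cases. Thus
$$\|w\|\le5,\qquad\nabla_yU=O^*(\lambda). \tag{17}$$
By completing the square, the conclusions of (b) hold whenever
$$\nabla^2_{yy}P\succeq2\lambda I,\qquad\partial_\theta\nabla_yP=O^*(\lambda^{3/4}),\qquad\partial_\theta^2P\ge-O^*(\lambda^{1/2}). \tag{18}$$

*Case 1: $\theta\le1$.* Here $U=\theta_+^4\Phi$ to second order. Hence $\partial_\theta P\ge0$, $\partial_\theta^2P\ge0$ and $\nabla^2_{yy}P\succeq2\lambda I$. Since $\|\nabla\Phi\|\le1$, (17) gives
$$\|\partial_\theta\nabla_yP\|=4\theta_+^3\|\nabla\Phi\|\le4\big(\theta_+^4\|\nabla\Phi\|\big)^{3/4}=O^*(\lambda^{3/4}).$$
This proves (a) and (18).

*Case 2: $1<\theta<3$.* Here $r=S$. We first prove (a), and show that the hypothesis of (b) implies
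$$1-\pi=O^*(\tau),\qquad q=O^*(\tau),\qquad z-\zeta=O^*(\lambda),\qquad A''\Phi+B''V\ge0. \tag{19}$$

Suppose $\theta\le2$. Then $\zeta=\zeta'=0$ and $\partial_\theta P=A'\Phi+B'V\ge\Phi\ge0$. Also $\partial_zP=2z(B\pi\chi'(q)+\lambda)$, so $|z|\le\lambda$. Under the hypothesis of (b), $\Phi=O^*(\tau)$. By (13), one key then has $\|w-p\|^2=O^*(\tau)$, and all other keys together have weight $O^*(\tau)$. Since $A'',B''\ge0$, we obtain (19).

Suppose $\theta>2$. If $\chi(q_\omega)\ge1/2$, then $\varphi_\omega\le7\le14\chi(q_\omega)$ by (14) and (17). If $\chi(q_\omega)<1/2$, then $\varphi_\omega\le q_\omega=\chi(q_\omega)$ by (13). Hence $\Phi\le14V$. By (15) and (17),
$$\partial_\theta P=A'\Phi+B'V-\zeta'\,\partial_zU\ge V-O^*(\lambda),\qquad A''\Phi+B''V\ge0.$$
This proves (a). Under the hypothesis of (b), $V=O^*(\tau)$, which gives the first two estimates in (19). The third follows from $\partial_zU=2B\pi(z-\zeta)$ and $B\ge1$.

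Now assume (19). Near the point, $\chi(q)=q$ and $\Phi=\pi\gamma\|w-p\|^2+\Phi_1$, where $\Phi_1$ is convex and $(1-\pi)$-Lipschitz. By (17),
$$2\pi(A\gamma+BS)(w-p)+A\nabla\Phi_1=O^*(\lambda).$$
Since $2\pi(A\gamma+BS)\ge\gamma$, both $w-p$ and $\nabla\Phi$ are $O^*(\tau)$. Put $\tilde z=\dot z-\zeta'\dot\theta$. Differentiation gives
$$\begin{aligned}
\mathcal H={}&(A''\Phi+B''V)\dot\theta^2+2A'\dot\theta\,\nabla\Phi^T\dot w+A\,\dot w^T\nabla^2\Phi\,\dot w+2\lambda\|\dot y\|^2\\
&+4B'\pi\dot\theta\big[(z-\zeta)\tilde z+S(w-p)^T\dot w\big]+2B\pi\big[\tilde z^2+S\|\dot w\|^2-(z-\zeta)\zeta''\dot\theta^2\big].
\end{aligned}$$
Either $\zeta'=0$ or $2B\pi\ge1$, so $2B\pi\tilde z^2+2\lambda\dot z^2\ge\lambda\tilde z^2$. Therefore
$$\mathcal H\ge\gamma\|\dot w\|^2+\lambda\tilde z^2-O^*(\tau)|\dot\theta|\,\|\dot w\|-O^*(\lambda)|\dot\theta|\,|\tilde z|-O^*(\lambda)\dot\theta^2 .$$
Completing the two squares proves (b).

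*Case 3: $\theta\ge3$.* Here $A=0$, $\zeta=\nu$ and $B,B'\ge1$. Moreover $r'=O^*(r^{3/4})$ and $r''=O^*(r^{1/2})$. By (17),
$$B\pi\chi'(q)\,r\|w-p\|=O^*(\lambda),\qquad\|w-p\|\le7.$$
Consequently
$$\partial_\theta P=B'V+B\pi\chi'(q)\,r'\|w-p\|^2\ge V-O^*(\lambda^{3/4}),$$
which proves (a). Under the hypothesis of (b), $V=O^*(\tau)$. Thus $\pi\ge1/2$, and $\chi(q)=q$ near the point. By (17), $z-\nu$ and $r(w-p)$ are $O^*(\lambda)$. It follows that
$$r'(w-p)=O^*(\lambda^{3/4}),\qquad r''(w-p)=O^*(\lambda^{1/2}).$$
Differentiating $P=B(1-\pi+\pi q)+\lambda\|y\|^2$ twice, and using $B''V\ge0$, gives (18). □

*The hard functions.* Write $x=(t,z,w)\in\mathbb R\times\mathbb R^{n-2k-1}\times\mathbb R^{2k}$. For instances $\omega_1,\dots,\omega_k$, put $\theta_j=t-4(j-1)$ and
$$f(x)=\sum_{j=1}^kU_{\omega_j}(\theta_j,z_j,w)+\tau(t-H)^2+\lambda\big(\|z\|^2+\|w\|^2\big). \tag{20}$$
We call the $j$th summand *stage $j$*. Let $\mathcal F$ be the convex hull of these finitely many nonnegative $C^2$ functions.

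**Lemma 5** — There is $L=2^{O(d)}$ with $L\ge H+\bar\nu$ such that every $f\in\mathcal F$ satisfies (2) on the cube $X_L=[-L,L]^n$.

PROOF : We first show that
$$\|\nabla f(x)\|\le\lambda^2\quad\Longrightarrow\quad\nabla^2f(x)\succ0. \tag{21}$$
For $t\le0$ we have $\partial_tf\le-2\tau H$, and for $t\ge H+1$ we have $\partial_tf\ge2\tau$. So the premise forces $0<t<H+1$.

Choose a stage $l$ such that $\theta_j\notin(0,4)$ for all $j\ne l$. In the other stages, $A$ and $r$ vanish together with their first two derivatives, so $w$ does not enter to second order. Apply Lemma 4 to stage $l$ at $(\theta_l,z_l,w)$, and to each other stage at $(\theta_j,z_j,0)$. Denote the corresponding functions by $P_j$.

We have $\partial_tf=2\tau(t-H)+\sum_j\partial_\theta P_j$. Part (a) therefore gives $\partial_\theta P_j\le3H\tau$ for each $j$. By part (b), the Hessian form of $f$ is positive on nonzero directions with $\dot t=0$. On directions with $\dot t=1$ it is at least $2\tau-O^*(\tau^2)>0$. This proves (21).

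Now let $u\in X_L$ satisfy $\|\nabla f(u)\|\le\lambda^2$. The function $f(x)-\nabla f(u)^Tx$ is coercive on $\mathbb R^n$. By (21), all its critical points are nondegenerate local minima. Their basins under the negative gradient flow are disjoint open sets covering $\mathbb R^n$. By connectedness, $u$ is the only critical point, and so it is the global minimizer. Hence $f(x)\ge f(u)+\nabla f(u)^T(x-u)$ for all $x$, which gives (2) at $u$.

For the remaining points, write $\Delta=\Delta_{X_L}(u;\nabla f(u))$. We claim that
$$\Delta\ge2f(u)-M \tag{22}$$
for some $M=O^*(1)$ independent of $L$. We may take $M\ge\bar\nu$. Write stage $j$ as $A(\theta_j)\Phi_j+B(\theta_j)V_j$. At $u=(t,z,w)$, the following inequalities hold:
$$\begin{aligned}
t\,\partial_tf&\ge\sum_jB(\theta_j)V_j+\tau(t-H)^2&&\text{if }|t|\ge H+1,\\
z_j\,\partial_{z_j}f&\ge\lambda z_j^2&&\text{if }|z_j|>\bar\nu+1,\\
w^T\nabla_wf&\ge\sum_jA(\theta_j)(\Phi_j-2)+\lambda\|w\|^2&&\text{if }\|w\|\ge5.
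\end{aligned}$$
The first uses $tB'(\theta_j)\ge B(\theta_j)$. The last uses convexity of $\Phi_j$, (14) and $w^T(w-p)\ge0$. When one of the conditions fails, the corresponding right side is $O^*(1)$. The right sides add up to $f(u)-O^*(1)$.

Obtain $x\in X_L$ from $u$ by reversing the sign of each block whose condition holds. Then $\Delta\ge\nabla f(u)^T(u-x)$ yields (22).

Take $L=2H+2M/\lambda^2$, and suppose $\|\nabla f(u)\|>\lambda^2$. If $\|u\|_\infty\le L/2$, then $\Delta\ge\lambda^2L/2\ge M$. Otherwise $f(u)\ge\lambda(L/2-H)^2\ge M$. In both cases (22) gives $\Delta\ge f(u)$. Since $f\ge0$, (2) follows. □

**Lemma 6** — Choose $\omega_1,\dots,\omega_k$ independently and uniformly, and let $f$ be given by (20). A deterministic algorithm making $T<k^2d/16$ calls to a local oracle outputs a point with $f<\tau$ with probability less than $1/2$.

PROOF : We simulate the oracle while revealing the instances gradually. A stage is *open* once its whole instance has been revealed. Initially no stage is open.

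In a stage that is not open, an initial segment of each string is known. The next symbol of each incomplete string has a list of remaining *options*, initially all $2Q$ possibilities. Each option determines a candidate for the piece $\psi_{ie}$. The *value* of the option at $w$ is the value of this candidate. Let $m(w)$ be the maximum of $\psi_0(w)$ and of the pieces revealed so far in that stage.

*The simulation.* For a call at $(t,z,w)$, at most one stage has $\theta_j\in[0,3]$. Only its function $\varphi_{\omega_j}$ can affect the answer. If there is such a stage and it is not open, repeat the following while some remaining option has value greater than $m(w)-\delta$.

1. Ask whether an option of largest value is the true symbol. If it is not, remove it from its list.
2. Reveal the symbol if the answer is yes, or if this is the $Q$th negative answer for that symbol.
3. If string $i$ is now complete, reveal whether $i=i^*$. If so, open the stage and stop. Otherwise reveal the piece $\psi_{i,d+1}$.

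While a symbol is unrevealed, fewer than $Q$ of its options have been removed, so both signs remain on its list. By (12) and the offsets in the pieces, we have the following property.

(D) In an incomplete string $i$, every possible piece beyond the next symbol has value at least $\delta$ below the best remaining option for that symbol. The same holds for $9^{-d}|a_i|-\gamma$.

Suppose the repetition ends without opening the stage. By (D), all unrevealed pieces $\psi_{ie}$ are at most $m(w)-\delta$. Also $m(w)\ge9^{-d}|a_i|-\gamma$ for every $i$. Either $\sum_i a_i\le1/2$ or some $|a_i|\ge1/(2k)$, so $m(w)\ge19\gamma$. Since $m(w)\ge\|w\|-2$ as well, considering $\|w\|\le3$ and $\|w\|\ge3$ separately gives
$$\psi_*(w)\le\gamma(4+2\|w\|)\le m(w)-\delta .$$
Thus $\Psi_{\omega_j}$ equals the maximum of the known pieces within distance $\delta/2$ of $w$. The revealed data therefore determine $\varphi_{\omega_j}$ near $w$.

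Answer the call using this information, the true functions for open stages, and the constant 1 in place of $\chi(q_{\omega_j})$ for the other stages. Say that a point *hits* a stage if that stage is not open and $q_{\omega_j}(\theta_j,z_j,w)\le1$. Until a hit occurs, the simulated and true answers agree. If the algorithm is undefined on some simulated answers, let it continue arbitrarily.

*Hits are unlikely.* At a given point, at most one key of each stage has $q\le1$. The tail of a stage that is not open is independent of the simulated history. So the probability that a call or the output hits some stage is at most $k(T+1)/Q$.

If the output has $f<\tau$, then $t>H-1$. Hence $B(\theta_j)\ge1$ and $q_{\omega_j}<1$ for every $j$. Success without a hit therefore requires all stages to be open.

*A call rarely produces two positive answers.* Given the simulated history, each unrevealed symbol is uniform on its remaining options. So each question has a positive answer with conditional probability at most $1/Q$.

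Suppose the first positive answer during a call concerns an option of value $v$. From then on $m(w)\ge v$, and all remaining options have values at most $v$. By (D), options that appear later have values at most $v-\delta$ and are not asked about. For each string and sign, at most one option has its value in $(v-\delta,v]$. Thus at most $2k$ further questions are asked. The probability that some call produces two positive answers is at most $2kT/Q$.

*Opening all stages takes many positive answers.* The $l$th question about a symbol succeeds with conditional probability $1/(2Q-l+1)$. The $l$th completed string of a stage is $i^*$ with conditional probability $1/(k-l+1)$. We may therefore generate these answers from the following independent variables, chosen in advance.

- Each symbol has a rank, uniform on $\{1,\dots,2Q\}$. The $l$th question about it succeeds exactly when the rank is $l$.
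- Each stage has a number $N_j$, uniform on $\{1,\dots,k\}$. It opens when its $N_j$th string is completed.

By Hoeffding's inequality, outside an event of probability at most $k^2e^{-d/8}+e^{-k/8}$, every string has at least $d/4$ ranks not exceeding $Q$, and $\sum_jN_j\ge k^2/4$. Opening all stages then takes at least $k^2d/16>T$ positive answers.

Since $k\ge16$ and $d\ge32\log_2k$, the probability of success is at most
$$\frac{3k(T+1)}{2^d}+k^2e^{-d/8}+e^{-k/8}<\frac12 .\qquad\square$$

PROOF OF THEOREM 3 : In (20), take $t=H$ and $w=0$, let $z_j$ be the label of $\omega_j$ for $j\le k$, and set the other coordinates to zero. This shows that $\min_{X_L}f\le\lambda k\bar\nu^2<\tau/2$. Hence every $(\tau/2)$-minimizer has $f<\tau$.

On $X_L$, the functions (20) and their first two derivatives are bounded by $2^{O(d)}$. Map $X_L$ affinely onto $X$, and divide the functions by a common factor $2^{O(d)}$ so that the bounds in (H3) hold. The accuracy $\tau/2$ becomes at least $2^{-C_2d}$, with $C_2$ absolute. Inequality (2) is unchanged by these operations. Lemmas 5 and 1 therefore supply one admissible regular $F$ for the whole family.

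Take $d=\lfloor C_2^{-1}\log_2(1/\varepsilon)\rfloor$. For large enough $c_0$ we have $d\ge32\log_2k$. Applying Lemma 6 to each value of the algorithm's random seed gives
$$T\ge k^2d/16\ge c_1n^2\log(1/\varepsilon).\qquad\square$$

**Theorem 4** — (Exact order) Fix the dimensions of $x^1,y^1,x^2,y^2$, with sum $N\ge200$, and let $0<\varepsilon\le N^{-c_0}$. In the worst case over the sets and functionals, finding an $\varepsilon$-solution of (MP) and (MD) under (H1)-(H3) takes
$$\Theta\big(N^2\log(1/\varepsilon)\big)$$
oracle calls. This holds for deterministic algorithms and for randomized algorithms with success probability at least $1/2$. The oracle may be any local oracle that supplies values and gradients.

PROOF : The upper bound is Theorem 2. One of the four variables has dimension $n\ge N/4\ge50$. Use the cube and functional of Theorem 3 for that variable. Take all other sets to be $\{0\}$, and all other functionals to be zero.

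If the variable is $x^i$, let its kernel be a hard function and let the other kernel be zero. The objective of (MP) is then that function. If the variable is $y^i$, use the negative of a hard function, which is then the objective of (MD). In either case an $\varepsilon$-solution yields an $\varepsilon$-minimizer, and Theorem 3 applies. □

## 5. SPECIAL CASES

We specialize the results and indicate their limits.

(i) If $C_i=D_i=\{0\}$, we obtain the pair of Chandra *et al.* [3] on compact sets. If one block is absent, we obtain the compact version of the Wolfe or Mond-Weir pair of Mond and Schechter [15]. Theorem 4 holds for each of these. For the Wolfe pair, the algorithm returns exactly feasible points with duality gap at most $2\varepsilon$, and no continuity of the functionals is needed.

(ii) If $F(x,u;a)=a^T\eta(x,u)$, then $F$-convexity is invexity, and (1) says that $u+\eta(x,u)\in X$. Choosing any $u+\eta(x,u)\in\Gamma(x,u)$ in Lemma 1 shows that the hard functions are invex for one such $\eta$. So the lower bound also holds for invex programming with a known kernel $\eta$.

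(iii) For minimization, the results can be stated without $F$. Any known convex family of functions satisfying (2) and the bounds in (H3) can be minimized with $O(n^2\log(1/\varepsilon))$ calls. In the range of Theorem 3, some such family requires this many. By the proof of Lemma 5, this is so even when every member has exactly one critical point in $\mathbb R^n$, a nondegenerate global minimum.

(iv) Neither the side condition nor the separation of the two blocks can be dropped from Theorem 2. On $[0,1]^n$, let $h(x_2,\dots,x_n)$ be any smooth function with $|h|\le1/2$.

- The function $x_1+h$ is $F$-convex for the inadmissible functional $F(x,u;a)=-2a_1$.
- The function $g=x_1(1+h)$ is $G$-convex for the admissible regular functional $G(x,u;a)=-u_1a_1$. Adding the linear function $f=-x_1$ in the same variables gives $x_1h$.

Both problems contain the search for a small negative bump of $h$. After normalization, this takes $\varepsilon^{-\Omega(n)}$ calls for sufficiently small $\varepsilon$ [17].

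(v) Theorem 2 does not bound the arithmetic work needed to compute centers. The functional in Theorem 3 depends on $n$ and $\varepsilon$, and particular functionals, such as $a^T(x-u)$, allow faster minimization. Theorem 3 thus does not settle the complexity for the manifolds of [19] or the norms of [12]. It shows that, in its range, the quadratic bound cannot be improved using only $F$-convexity, the side condition and (H3).
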